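# Simplifying the Analysis of Simultaneous Feature and Sample Reduction for Sparse Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse support vector machine (SVM) typically depends on few of its features and few of its samples. The method SIFS of Hong et al. (2019) detects irrelevant ones before training, by alternating a feature test and a sample test. Its guarantee is that both tests are safe, that each strengthens the other, and that swapping their order preserves the result and changes the number of tests by at most one. We give a short, self-contained proof of this whole guarantee, for exactly the same tests. It rests on two observations. After rescaling, the dual problem has the same form as the primal one, so a single known ball estimate locates both optima. Moreover, the two orders of testing read off alternate entries of a single increasing sequence. The proof invokes no duality theorem and treats binary and multi-class SVMs together.

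## 1. Introduction

Sparse SVMs (Bi et al., 2003; Wang et al., 2006) combine a hinge-type loss with an $\ell_1$ penalty. The penalty sets many primal coordinates to zero, and the loss pushes many dual coordinates to the ends of their range. Training would be much cheaper if these coordinates were known beforehand.

*Safe screening* (El Ghaoui et al., 2012) finds some of them. It encloses an unknown optimum in a simple region, and then fixes every coordinate whose value the optimality conditions determine throughout that region. Such rules exist for features in the Lasso (Liu et al., 2014; Wang et al., 2015) and for samples in SVMs (Ogawa et al., 2014; Wang et al., 2014). Shibagaki et al. (2016) alternated the two kinds during training. Hong et al. (2019) introduced SIFS, which alternates an inactive feature screening rule (IFS) and an inactive sample screening rule (ISS) before training, using the solution at another parameter value.

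The main result of Hong et al. is the guarantee for SIFS: the safety of IFS and ISS (their Theorems 9 and 11) and the irrelevance of their order (their Theorem 12). Their proof estimates the primal and dual optima by separate computations. It then compares the two orders through two inductions and six chains of inclusions. The multi-class model needs a further Lagrangian calculation.

In this paper we prove the same guarantee (Theorem 6) without the separate dual estimate and without comparing one run with the other. First, the regularization parameter can be moved onto the quadratic term of the dual objective. Both problems then read

$$\min_z\; h(z)+\tfrac{\alpha}{2}\|z-a\|^2,$$

with a convex function $h$ and a point $a$ that do not depend on $\alpha$ (Section 3). Second, each rule reads only the output of the other. Both runs of SIFS can therefore be written down from the sequence obtained by applying the two rules in parallel (Section 4). The ball estimate itself is known, and Section 4.4 credits it and the other ingredients.

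We allow arbitrary margins from the outset, so the multi-class case is a substitution (Section 5). The algorithm is unchanged, and we report no experiments. The proofs are in Appendix A and rely on no result from the screening literature.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball, and $[t]_+=\max\{t,0\}$. The subvector of $z$ indexed by $\mathcal J$ is $[z]_{\mathcal J}$, and $\mathcal J^c$ is the complement of $\mathcal J$. Norms and inner products of empty vectors are $0$. The matrix $X$ has columns $x_i$ and rows $x^j$. Soft-thresholding, $\mathcal S_\beta(t)=\operatorname{sign}(t)[|t|-\beta]_+$, acts on vectors coordinatewise. Inclusions between tuples of sets are componentwise.

## 2. Basics and Motivations

Fix $X\in\mathbb R^{d\times m}$, $v\in\mathbb R^m$ and $n,\beta,\gamma>0$. Rows of $X$ are called features and columns are called samples. The smoothed hinge loss $\ell$ is defined by $\ell(0)=0$ and $\ell'(t)=\min\{1,[t]_+/\gamma\}$. For $\alpha>0$, consider

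$$\min_{w\in\mathbb R^d}\;P_\alpha(w)=\frac1n\sum_{i=1}^m\ell\big(v_i-\langle x_i,w\rangle\big)+\beta\|w\|_1+\frac\alpha2\|w\|^2,\tag{P*}$$

$$\min_{\theta\in[0,1]^m}\;D_\alpha(\theta)=\frac1{2\alpha}\Big\|\mathcal S_\beta\Big(\frac1nX\theta\Big)\Big\|^2+\frac\gamma{2n}\|\theta\|^2-\frac1n\langle v,\theta\rangle.\tag{D*}$$

The binary sparse SVM with data $(\xi_i,y_i)\in\mathbb R^p\times\{\pm1\}$ is the case $d=p$, $m=n$, $x_i=y_i\xi_i$ and $v=\mathbf 1$.

The function $\frac12\mathcal S_\beta(t)^2$ has the nondecreasing derivative $\mathcal S_\beta(t)$. Hence $D_\alpha$ is strictly convex and differentiable, with

$$n\,\partial_iD_\alpha(\theta)=\frac1\alpha\Big\langle x_i,\mathcal S_\beta\Big(\frac1nX\theta\Big)\Big\rangle+\gamma\theta_i-v_i.\tag{1}$$

The function $P_\alpha$ is strictly convex and coercive. So the two problems have unique solutions $w^*$ and $\theta^*$. Put $\tau_i=v_i-\langle x_i,w^*\rangle$. The only link between the problems that we need is the following standard one.

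**Lemma 1.** *The optima satisfy*

$$\alpha w^*=\mathcal S_\beta\Big(\frac1nX\theta^*\Big),\qquad \theta_i^*=\ell'(\tau_i)\quad\text{for all }i.\tag{KKT}$$

Define the sets of *inactive* features and samples by

$$\mathcal F=\{j:\tfrac1n|\langle x^j,\theta^*\rangle|\le\beta\},\qquad \mathcal R=\{i:\tau_i\le0\},\qquad \mathcal L=\{i:\tau_i\ge\gamma\}.$$

By Lemma 1,

$$[w^*]_{\mathcal F}=\mathbf 0,\qquad[\theta^*]_{\mathcal R}=\mathbf 0,\qquad[\theta^*]_{\mathcal L}=\mathbf 1.\tag{R}$$

A *state* is a triple of index sets $(\hat{\mathcal F},\hat{\mathcal R},\hat{\mathcal L})$. It is *valid* if it is contained in $(\mathcal F,\mathcal R,\mathcal L)$. We write $\hat{\mathcal D}=\hat{\mathcal R}\cup\hat{\mathcal L}$. Since $\mathcal R$ and $\mathcal L$ are disjoint, a valid state is determined by the pair $(\hat{\mathcal F},\hat{\mathcal D})$. Any valid state shrinks the problem without loss.

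**Lemma 2.** *Given a valid state, form the scaled dual problem from (D\*) by deleting the rows $\hat{\mathcal F}$ of $X$ and fixing $[\theta]_{\hat{\mathcal R}}=\mathbf 0$ and $[\theta]_{\hat{\mathcal L}}=\mathbf 1$. Its unique solution is $\theta^*$, from which (KKT) gives $w^*$.*

Valid states are found in two steps.

**Step 1:** Enclose $w^*$ and $\theta^*$ in two fixed balls.

**Step 2:** Intersect the balls with the coordinate constraints already known, and check the inequalities defining $\mathcal F$, $\mathcal R$ and $\mathcal L$ on these sections.

## 3. Estimate the Primal and Dual Optima

From now on, $w^0$ and $\theta^0$ denote the known solutions at a reference value $\alpha_0>0$, with the same $\beta$.

### 3.1 A Ball for Quadratically Regularized Problems

**Lemma 3.** *Let $h$ be a real-valued convex function on a convex subset $C$ of a Euclidean space, and let $a$ be a point of that space. Suppose that $z$ minimizes $h+\frac\alpha2\|\cdot-a\|^2$ over $C$, and that $z^0$ minimizes $h+\frac{\alpha_0}2\|\cdot-a\|^2$ over $C$. Then $z\in B(c,r)$, where*

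$$c=a+\frac{\alpha+\alpha_0}{2\alpha}(z^0-a),\qquad r=\frac{|\alpha-\alpha_0|}{2\alpha}\|z^0-a\|.$$

### 3.2 Primal Optimum Estimation

Problem (P\*) has this form with $a=0$. Thus $w^*\in B(c_P,r_P)$, where

$$c_P=\frac{\alpha+\alpha_0}{2\alpha}w^0,\qquad r_P=\frac{|\alpha-\alpha_0|}{2\alpha}\|w^0\|.$$

At every valid state, (R) then gives

$$w^*\in\mathcal W(\hat{\mathcal F}):=\{w\in B(c_P,r_P):[w]_{\hat{\mathcal F}}=\mathbf 0\}.\tag{2}$$

### 3.3 Dual Optimum Estimation

Problem (D\*) has the same form with $a=v/\gamma$, because

$$\frac{n\alpha}{\gamma}D_\alpha(\theta)=\underbrace{\frac n{2\gamma}\Big\|\mathcal S_\beta\Big(\frac1nX\theta\Big)\Big\|^2}_{\text{convex, independent of }\alpha}+\frac\alpha2\Big\|\theta-\frac v\gamma\Big\|^2-\frac{\alpha\|v\|^2}{2\gamma^2},\tag{3}$$

and the last term does not involve $\theta$. Thus $\theta^*\in B(c_D,r_D)$, where

$$c_D=\frac{\alpha-\alpha_0}{2\gamma\alpha}v+\frac{\alpha+\alpha_0}{2\alpha}\theta^0,\qquad r_D=\frac{|\alpha-\alpha_0|}{2\alpha}\Big\|\theta^0-\frac v\gamma\Big\|.$$

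At every valid state, (R) then gives

$$\theta^*\in\Theta(\hat{\mathcal D}):=\{\theta\in B(c_D,r_D):[\theta]_{\hat{\mathcal R}}=\mathbf 0,\ [\theta]_{\hat{\mathcal L}}=\mathbf 1\}.\tag{4}$$

After the fixed coordinates are dropped, (2) and (4) are the estimates in Lemmas 5 and 6 of Hong et al. Those lemmas allow a general smooth convex function in place of the loss or of $\|\mathcal S_\beta(X\theta/n)\|^2$. So does the argument above, which does not use smoothness.

**Remark 4.** A first reference solution comes from (1). Suppose that $\gamma<1$, that $v\in\{0,1\}^m$, and that $x_i=0$ whenever $v_i=0$. If $(1-\gamma)\alpha\ge\max_i\langle x_i,\mathcal S_\beta(Xv/n)\rangle$, then $\partial_iD_\alpha(v)\le0$ where $v_i=1$, and $\partial_iD_\alpha(v)=0$ where $v_i=0$. Hence $\theta^*=v$. This is the closed-form solution from which Hong et al. start their parameter paths.

## 4. The SIFS Screening Rule

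We recall the two rules in the closed forms given by Hong et al., and then state their guarantee.

### 4.1 Inactive Feature Screening (IFS)

At a given state, define for each feature $j$

$$s^j=\frac1n\Big(\big|\langle[x^j]_{\hat{\mathcal D}^c},[c_D]_{\hat{\mathcal D}^c}\rangle+\langle[x^j]_{\hat{\mathcal L}},\mathbf 1\rangle\big|+\rho_D\,\|[x^j]_{\hat{\mathcal D}^c}\|\Big),$$

where $\rho_D=\big(r_D^2-\|[c_D]_{\hat{\mathcal R}}\|^2-\|\mathbf 1-[c_D]_{\hat{\mathcal L}}\|^2\big)^{1/2}$. A call of IFS adds to $\hat{\mathcal F}$ every $j\notin\hat{\mathcal F}$ with $s^j\le\beta$.

### 4.2 Inactive Sample Screening (ISS)

With $\rho_P=\big(r_P^2-\|[c_P]_{\hat{\mathcal F}}\|^2\big)^{1/2}$, define for each sample $i$

$$\begin{aligned}u_i&=v_i-\langle[x_i]_{\hat{\mathcal F}^c},[c_P]_{\hat{\mathcal F}^c}\rangle+\rho_P\,\|[x_i]_{\hat{\mathcal F}^c}\|,\\ l_i&=v_i-\langle[x_i]_{\hat{\mathcal F}^c},[c_P]_{\hat{\mathcal F}^c}\rangle-\rho_P\,\|[x_i]_{\hat{\mathcal F}^c}\|.\end{aligned}$$

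A call of ISS adds each $i\notin\hat{\mathcal D}$ to $\hat{\mathcal R}$ if $u_i<0$, and to $\hat{\mathcal L}$ if $l_i>\gamma$. The *non-strict version* of ISS uses $u_i\le0$ and $l_i\ge\gamma$ instead.

These formulas enter the analysis only through the next lemma.

**Lemma 5.** *At a valid state, $\rho_P$ and $\rho_D$ are real, and*

$$s^j=\max_{\theta\in\Theta(\hat{\mathcal D})}\tfrac1n|\langle x^j,\theta\rangle|,\qquad [l_i,u_i]=\{v_i-\langle x_i,w\rangle:w\in\mathcal W(\hat{\mathcal F})\}.$$

### 4.3 Alternating Application of IFS and ISS

SIFS starts from the empty state and calls ISS and IFS in turn, beginning with either one. It stops after a round of two calls that changes nothing, since no later call could change anything either. It then solves the scaled dual problem.

As in the proof of Hong et al., the *length* of a run is the number of calls up to and including the last one that changes the state. It is $0$ if no call does.

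**Theorem 6.** *Let $\alpha,\alpha_0>0$, and fix either version of ISS.*

*(i) (Safety) At every valid state,*

$$s^j\le\beta\ \Rightarrow\ w_j^*=0,\qquad u_i\le0\ \Rightarrow\ \theta_i^*=0,\qquad l_i\ge\gamma\ \Rightarrow\ \theta_i^*=1.$$

*Every state reached by SIFS is valid, so the scaled problem yields $\theta^*$ and $w^*$ exactly.*

*(ii) (Synergy) On passing from a valid state to a larger valid state, no $s^j$ or $u_i$ increases and no $l_i$ decreases.*

*(iii) (Order) The run that begins with ISS and the run that begins with IFS terminate with the same sets $\hat{\mathcal F}$, $\hat{\mathcal R}$ and $\hat{\mathcal L}$. Their lengths differ by at most one.*

A run of length $T$ executes $\lceil T/2\rceil+1$ rounds, including the final idle one. So the numbers of executed rounds also differ by at most one.

### 4.4 Discussion

We divide the earlier work into estimates of the optima and results on iteration.

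Lemma 3 is not new. With $a=0$, it was obtained for SVMs from variational inequalities by Wang et al. (2014). It is also a case of Ball Test 1 of Ogawa et al. (2014), and Suzuki et al. (2014) give it for general convex losses. Its proof is the classical monotonicity argument for proximal maps (Moreau, 1965). Completing the square in a dual objective is familiar from Lasso screening (Liu et al., 2014; Wang et al., 2015). Hong et al. distinguish their estimates from the earlier SVM ones by their use of strong convexity. Identity (3) shows that their dual ball, like their primal one, is an instance of the earlier ball.

Tightening a ball by fixing screened coordinates, and the resulting synergy, are due to Shibagaki et al. (2016). More recently, Tran et al. (2023) unified many safe balls through a refined Fenchel–Young inequality. Tran (2026) proved that feature and sample screening are dual transformations of objective functions, leaving safety aside. We use neither framework.

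On the iteration side, it is classical that every fair order of applying monotone inflationary maps has the same limit (Apt, 1999). That principle alone does not compare the lengths of the runs. Our argument borrows a device from iterative linear algebra: when each of two blocks depends only on the other, the Gauss–Seidel iterates are interleaved Jacobi iterates. See Varga (1962) for two-cyclic systems and Tsitsiklis (1989) for a related comparison for monotone maps.

Our contribution is to reduce the guarantee for SIFS to these elementary facts. The only earlier proof of the whole guarantee that we know is that of Hong et al., and the table shows what has been removed from it.

| Step | Hong et al. (2019) | This paper |
|---|---|---|
| KKT conditions | Fenchel duality (binary) and a Lagrangian calculation (multi-class) | A sign check on (1) |
| Scaled problem | Dualize a reduced primal problem and match two KKT systems | The deleted terms have zero gradient |
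| Optimum estimates | Two separate derivations | Lemma 3 and identity (3) |
| Order of the rules | Two inductions, six inclusion chains and a parity split | One increasing sequence, see (5) |
| Multi-class model | A parallel development | A substitution |

## 5. SIFS for Multi-class Sparse SVMs

For data $(\xi_i,y_i)\in\mathbb R^p\times\{1,\dots,K\}$ and $w=[w^{(1)};\dots;w^{(K)}]\in\mathbb R^{Kp}$, the multi-class model minimizes

$$\frac1n\sum_{i=1}^n\sum_{k\ne y_i}\ell\big(1+\langle w^{(k)}-w^{(y_i)},\xi_i\rangle\big)+\beta\|w\|_1+\frac\alpha2\|w\|^2.$$

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Take $d=Kp$ and $m=Kn$, index the columns by pairs $(i,k)$, and set

$$x_{(i,k)}=(e_{y_i}-e_k)\otimes\xi_i,\qquad v_{(i,k)}=\begin{cases}1,&k\ne y_i,\\0,&k=y_i.\end{cases}$$

The columns with $k=y_i$ contribute $\ell(0)=0$, so the model is (P\*). Hong et al. work with the matrix $-X$. The sign affects neither $D_\alpha$ nor $s^j$, and their multi-class sample rule is the non-strict version of ISS. Theorem 6 therefore applies to multi-class SIFS as it stands, and so does Remark 4.

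## 6. Conclusions

The primal and dual sparse SVM problems are two instances of one quadratically regularized problem, so one ball estimate serves both. The SIFS tests are extreme values over sections of the two balls. They are safe because the sections contain the optima, and they reinforce each other because the sections are nested. Their order is immaterial because both runs follow one increasing sequence.

## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 1

Define $\theta\in[0,1]^m$ by $\theta_i=\ell'(\tau_i)$. The differentiable part of $P_\alpha$ has gradient $\alpha w^*-\frac1nX\theta$ at $w^*$. By optimality in coordinate $j$, the number $\frac1n\langle x^j,\theta\rangle-\alpha w_j^*$ equals $\beta\operatorname{sign}(w_j^*)$ if $w_j^*\ne0$, and lies in $[-\beta,\beta]$ if $w_j^*=0$. This says that $\alpha w^*=\mathcal S_\beta(\frac1nX\theta)$.

Now (1) gives $n\,\partial_iD_\alpha(\theta)=\gamma\theta_i-\tau_i$. By the definition of $\theta_i$, this is nonnegative if $\theta_i=0$, nonpositive if $\theta_i=1$, and zero otherwise. So $\theta$ minimizes the convex function $D_\alpha$ over the cube, and $\theta=\theta^*$. ∎

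### A.2 Proof for Lemma 2

Deleting row $j\in\mathcal F$ removes from $D_\alpha$ the term $\frac1{2\alpha}\mathcal S_\beta(\frac1n\langle x^j,\theta\rangle)^2$, whose gradient vanishes at $\theta^*$. The new objective is strictly convex and has the same gradient at $\theta^*$ as $D_\alpha$. So $\theta^*$ is its unique minimizer over the cube. By (R), $\theta^*$ also satisfies the added constraints. ∎

### A.3 Proof for Lemma 3

Translate so that $a=0$. For $0<\varepsilon<1$, compare $z$ with $z+\varepsilon(z^0-z)\in C$. Optimality of $z$ and convexity of $h$ give

$$0\le\varepsilon\big(h(z^0)-h(z)+\alpha\langle z,z^0-z\rangle\big)+\tfrac\alpha2\varepsilon^2\|z^0-z\|^2.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. This proves the first inequality below, and exchanging the roles of the two minimizers proves the second:

$$\alpha\langle z,z-z^0\rangle\le h(z^0)-h(z)\le\alpha_0\langle z^0,z-z^0\rangle.$$

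Hence $\|z-c\|^2-r^2=\big\langle z-\frac{\alpha_0}\alpha z^0,\;z-z^0\big\rangle\le0$. ∎

### A.4 Proof for Lemma 5

Consider a nonempty section $\{z\in B(c,r):[z]_{\mathcal J}=b\}$. By Pythagoras, $[z]_{\mathcal J^c}$ ranges over the ball with center $[c]_{\mathcal J^c}$ and radius $\rho=(r^2-\|b-[c]_{\mathcal J}\|^2)^{1/2}$, which is real. By Cauchy–Schwarz and its equality case, $\langle x,z\rangle$ then ranges over the closed interval with endpoints

$$\langle[x]_{\mathcal J},b\rangle+\langle[x]_{\mathcal J^c},[c]_{\mathcal J^c}\rangle\pm\rho\,\|[x]_{\mathcal J^c}\|.$$

Apply this to the section (4) with $x=x^j$, and to the section (2) with $x=x_i$. ∎

### A.5 Proof for Theorem 6

(i) By (2), (4) and Lemma 5, at a valid state we have

$$\tfrac1n|\langle x^j,\theta^*\rangle|\le s^j,\qquad l_i\le\tau_i\le u_i.$$

So the three tests imply $j\in\mathcal F$, $i\in\mathcal R$ and $i\in\mathcal L$, respectively, and (R) gives the stated values. In particular, every call preserves validity. The empty state is valid, so Lemma 2 applies to every state reached.

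(ii) Enlarging the state adds constraints to (2) and (4), so both sections shrink. The claim follows from Lemma 5.

(iii) Identify valid states with pairs $(\hat{\mathcal F},\hat{\mathcal D})$. Let $f(\hat{\mathcal D})$ be the set of all features that pass the IFS test, and let $g(\hat{\mathcal F})$ be the set of all samples that pass an ISS test. By Lemma 5, each depends only on the argument shown. A call of IFS replaces $\hat{\mathcal F}$ by $\hat{\mathcal F}\cup f(\hat{\mathcal D})$, and a call of ISS replaces $\hat{\mathcal D}$ by $\hat{\mathcal D}\cup g(\hat{\mathcal F})$.

Define states $J_k=(\mathcal F_k,\mathcal D_k)$ by

$$J_0=(\emptyset,\emptyset),\qquad J_{k+1}=\big(f(\mathcal D_k),\,g(\mathcal F_k)\big).$$

They are valid by the proof of (i). The recursion preserves inclusions by (ii), and $J_0\subseteq J_1$, so the sequence is nondecreasing. The two runs, continued indefinitely, are therefore

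$$\begin{aligned}\text{ISS first:}\quad&J_0\to(\mathcal F_0,\mathcal D_1)\to(\mathcal F_2,\mathcal D_1)\to(\mathcal F_2,\mathcal D_3)\to\cdots,\\ \text{IFS first:}\quad&J_0\to(\mathcal F_1,\mathcal D_0)\to(\mathcal F_1,\mathcal D_2)\to(\mathcal F_3,\mathcal D_2)\to\cdots.\end{aligned}\tag{5}$$

After $k\ge1$ calls, either run is at $(\mathcal F_{k-1},\mathcal D_k)$ or $(\mathcal F_k,\mathcal D_{k-1})$, and so lies between $J_{k-1}$ and $J_k$.

There are finitely many indices, so the sequence $J_k$ is eventually constant. Let $N$ be the first index at which it takes its final value. Both runs are strictly below $J_N$ after fewer than $N$ calls, and equal to $J_N$ after $N+1$ or more calls. Thus both end at $J_N$, and each has length $N$ or $N+1$. ∎
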